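# Nonparametric Identifiability of Mixed Diffusion Models from Finitely Many Noisy Observations: Rational and Linearly Parametrized Drifts Bounded on a Half-line

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar diffusion with random drift parameters is observed with Gaussian noise at $J$ fixed times. The random effects have an arbitrary law on a compact set, and the positive volatility and the noise variance are unknown. The drift is time-homogeneous, is bounded on one half-line, and satisfies growth conditions on the other. We prove that the law of the observations, whatever their times, determines both variances and the law of the entire noise-free trajectory. This holds for $J\ge 8n+5$ if the drift is rational of degree $n$ in $x$ or $e^x$, and for $J\ge m^2+3m+3$ if it is a combination of $m$ known functions. A necessary and sufficient condition for identifying the law of the random effects follows. It always holds for injectively parametrized recurrent diffusions. No value of $J$ suffices for all rational models. In identifiable models, maximum likelihood and Bayesian estimation based on the Euler-Maruyama scheme are consistent on compact parameter sets when the step tends to zero. A separate argument shows that three observations identify the stochastic one-compartment oral absorption model, and that two do not in general.

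**Key-words:** Brownian bridge, Diffusion process, Identifiability, Measurement noise, Non-linear mixed effects model, Nonparametric maximum likelihood, Pharmacokinetics, Reflectionless potential

## 1 Introduction

Mixed models defined by stochastic differential equations (SDEs) explain longitudinal data by three sources of variability: differences between subjects, fluctuations of each subject's dynamics, and measurement error. In pharmacokinetics they are fitted to studies with a few blood samples per patient. Their interpretation presupposes that such data can tell the three sources apart.

Algorithms for these models were developed by Overgaard *et al.* (2005) and by Donnet and Samson (2005). The latter authors construct a stochastic EM algorithm and a Gibbs sampler, and bound the error caused by the Euler-Maruyama scheme. In their Remark 1 they leave the identifiability of the model open.

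Later statistical theory mostly assumes much richer data. Delattre *et al.* (2013) treat Gaussian random effects entering the drift linearly, with continuous or high-frequency observations. Comte *et al.* (2013) estimate the density of a scalar random effect from continuously observed paths. The review by Delattre (2020) reports no theoretical result in the presence of measurement error. With $J$ fixed, an individual's parameters cannot be estimated consistently. Identifiability is then the injectivity of an integral operator whose kernel is a product of transition densities with no closed form.

Work on structural identifiability does not decide this injectivity. It concerns deterministic mixed models (Janzén *et al.*, 2018) or finitely many unknown parameters (Sontag, 2002; Browning *et al.*, 2020; Wieck-Sosa and Shalizi, 2026). The closest general results are in econometrics. Kasahara and Shimotsu (2009) identify finite mixtures of Markov chains from a few periods under rank conditions. Hu and Shum (2012) allow continuous latent variables, but assume the injectivity of operators of the kind just described. Such assumptions can fail even for Gaussian kernels (Le *et al.*, 2026; Nguyen and Nguyen, 2026).

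We determine exactly what is identified for two classes of non-linear, time-homogeneous drifts that are bounded on a half-line: rational drifts and linearly parametrized drifts. The random effects may have any distribution on a compact set. We show that an explicit number of noisy observations, at arbitrary times, identifies everything that continuous noise-free observation on $[0,\infty)$ would identify. To our knowledge no result of this kind was available for non-linear diffusions.

The proof examines the density of the observations at configurations where every second coordinate is very large. The diffusion must then cross bounded regions at high speed, and the inverse speed replaces the small time step that the design lacks. This gives all moments of the drift's Girsanov potential when that potential ranges over a finite-dimensional space. Rational drifts with random poles do not have this property. For them, a determinant identity first allows us to condition on the poles.

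Section 2 presents the model. Section 3 states the main theorem and a lower bound on the number of observations. Section 4 deduces consistency of the estimators. Section 5 treats pharmacokinetic examples, including the Theophylline model of Donnet and Samson. Section 6 discusses the limits of the results. The longer proofs are in the appendices.

## 2 Data and Model

### 2.1 Mixed model defined by an SDE

Let $0=t_0<t_1<\dots<t_J$. The data $Y=(Y_1,\dots,Y_J)$ of one subject follow the model

$$
\left.\begin{aligned}
Y_j&=Z(t_j)+\varepsilon_j,\qquad \varepsilon_j\sim_{i.i.d.}\mathcal N(0,\sigma^2),\\
dZ(t)&=F(Z(t),\Phi)\,dt+\gamma\,dB(t),\qquad Z(0)=Z_0(\Phi),\\
\Phi&\sim\pi,
\end{aligned}\right\}\qquad(\mathcal M)
$$

where $\Phi$, $\varepsilon$ and the Brownian motion $B$ are independent. The functions $F$ and $Z_0$ and a compact set $\mathcal K\subset\mathbb R^d$ are known. The unknown parameter is $\theta=(\pi,\gamma,\sigma)$, where $\gamma>0$, $\sigma\ge0$, and $\pi$ is any element of the set $\mathcal P(\mathcal K)$ of probability measures on $\mathcal K$. Fixed effects correspond to degenerate marginals of $\pi$.

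### 2.2 Diffusion model

Primes denote derivatives in the state variable.

Assumption (**A0**): $Z_0$ is continuous, $F$ and $F'$ are continuous on $\mathbb R\times\mathcal K$, and there is a constant $C$ such that, for all $\phi$,

$$F\ge -C\ \text{ on }\mathbb R,\qquad F\le C\ \text{ on }[0,\infty),\qquad |F'|\le C(1+|F|)\ \text{ on }\mathbb R.$$

This covers bounded drifts with bounded derivative, and also drifts with an exponentially strong restoring force on the left. The two half-lines can be exchanged by replacing $Z$ with $-Z$. The SDE has a unique solution, and

$$|Z(t)|\le |Z_0|+Ct+2\gamma\sup_{s\le t}|B(s)|.\tag{1}$$

We use one of two further assumptions, each with its own number $J_0$.

Assumption (**A1**): $F(x,\phi)=\sum_{k=1}^m \lambda_k(\phi)b_k(x)$ for known functions $\lambda_k$ and $b_k\in C^1$. We set $J_0=2D+3$. Here $D$ is the largest dimension, over $\gamma>0$, of the space spanned modulo constants by the functions $V_\phi$ defined in (2). These functions are combinations of the $b_kb_l$ and the $b_k'$, so $D\le m(m+3)/2$.

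Assumption (**A2**): $F(x,\phi)$ is a ratio of two polynomials in $w(x)$, where $w(x)=x$ or $w(x)=e^x$. Their coefficients are continuous in $\phi$. The denominator is monic of degree $n$ and has no zero in $w(\mathbb R)$, and the numerator has degree at most $n$. We set $J_0=8n+5$.

### 2.3 Likelihood in terms of Brownian bridges

Define the *potential* $V_\phi$ and the positive function $\psi_\phi$ by

$$V_\phi=\frac{F(\cdot,\phi)^2}{2\gamma^2}+\frac{F'(\cdot,\phi)}2,\qquad \psi_\phi(x)=\exp\Big(\frac1{\gamma^2}\int_0^xF(u,\phi)\,du\Big).\tag{2}$$

They satisfy $\frac{\gamma^2}{2}\psi_\phi''=V_\phi\psi_\phi$. Write $x^-=\max(-x,0)$. By (**A0**) and Gronwall's lemma there is a constant $A$, independent of $\phi$, such that

$$-A\le V_\phi(x)\le Ae^{Ax^-},\qquad \psi_\phi(x)\le e^{A|x|},\qquad \psi_\phi(x)\ge e^{-Ax}\ \text{ for }x\ge0.\tag{3}$$

Let $X$ be a Brownian bridge with volatility $\gamma$ from $x$ to $y$ on $[0,t]$. Put

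$$\mathcal E_t^V(x,y)=E\exp\Big(-\int_0^tV(X_s)ds\Big),\qquad k_t^V(x,y)=\frac{e^{-(y-x)^2/(2\gamma^2t)}}{\sqrt{2\pi\gamma^2t}}\ \mathcal E_t^V(x,y).$$

The Feynman-Kac kernel $k_t^V$ is symmetric and satisfies the Chapman-Kolmogorov equation. Girsanov's and Itô's formulas give, as in Dacunha-Castelle and Florens-Zmirou (1986), the density of $(Z(t_1),\dots,Z(t_J))$ given $\Phi=\phi$:

$$p_\phi(x_1,\dots,x_J)=\frac{\psi_\phi(x_J)}{\psi_\phi(x_0)}\prod_{j=1}^Jk^{V_\phi}_{t_j-t_{j-1}}(x_{j-1},x_j),\qquad x_0=Z_0(\phi).\tag{4}$$

This density is jointly continuous in $(x,\phi)$.

## 3 Identifiability of the model $\mathcal M$

### 3.1 A sufficient number of observations

**Theorem 1** *Assume (**A0**) and either (**A1**) or (**A2**). Let $J\ge J_0$, and let the times $0<t_1<\dots<t_J$ be arbitrary. For two parameters $\theta$ and $\tilde\theta$, the following statements are equivalent.*

1. *$Y$ has the same law under $\theta$ and $\tilde\theta$.*
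2. *$\gamma=\tilde\gamma$, $\sigma=\tilde\sigma$, and the process $(Z(t))_{t\ge0}$ has the same law under $\theta$ and $\tilde\theta$.*
3. *$\gamma=\tilde\gamma$, $\sigma=\tilde\sigma$, and $\pi$ and $\tilde\pi$ give the same law to $(Z_0(\Phi),V_\Phi)$ and the same conditional mean to $F(Z_0(\Phi),\Phi)$ given that pair.*

Theorem 1 is proved in Appendix A. Its substance is that the first statement implies the others. The equivalence of the last two rests on Girsanov's formula. It is close to known descriptions of processes with identical bridges (Fitzsimmons, 1998) and of drifts with a common potential (Kappeler *et al.*, 2005).

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $\phi\mapsto(Z_0(\phi),F(\cdot,\phi))$ is injective, and fix $\gamma$. The law of $Y$ determines $(\pi,\gamma,\sigma)$ for every $\pi$ and $\sigma$ if and only if*

$$\text{no three distinct points of }\mathcal K\text{ have the same pair }(Z_0(\phi),V_\phi).\tag{5}$$

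*Condition (5) holds if $\int_{\mathbb R}\psi_\phi^{-2}=\infty$ for all $\phi$, and in particular if all the diffusions are recurrent. It also holds under (**A1**) with $m=1$.*

*Proof:* Consider the points of $\mathcal K$ with a given pair $(z,V)$. By uniqueness for the differential equation $F'=2V-F^2/\gamma^2$, they have distinct values of $F(z,\phi)$. If there are at most two such points, the mean of this value determines the conditional law of $\Phi$. If there are three, the middle value is a convex combination of the other two. A point mass and a two-point law then satisfy the third statement of Theorem 1.

In the latter case the middle function satisfies $\psi_2=a\psi_1+b\psi_3$ with $a,b>0$. Thus $\psi_1/\psi_2$ is bounded. Its derivative is a non-zero constant times $\psi_2^{-2}$, so $\int\psi_2^{-2}<\infty$.

Finally, if $F=\lambda b$, then at a point where $b\neq0$ the value of $V$ is a quadratic polynomial in $\lambda$. It takes each value at most twice. □

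The function $\psi_\phi^{-2}$ is the derivative of the scale function. Failure of (5) therefore requires a subject whose path can escape to both $+\infty$ and $-\infty$. An example is the classical fact that a standard Brownian motion started at $0$, with drift $\pm1$ chosen by a fair coin, is a diffusion with drift $\tanh x$ (Rogers and Pitman, 1981).

***Remark* 1** Five observations can suffice in any dimension. Take $Z_0=0$ and $F(x,\phi)=\sum_{k=1}^d\phi_ke^{-\alpha_kx^2}$, with known positive $\alpha_k$ that are linearly independent over $\mathbb Q$. Then $\theta$ is identified with $J=5$ for every $d$, as proved at the end of Appendix A.4. This is an effect of the dynamic noise. If $\gamma=0$, $d>5$ and $\mathcal K$ has an interior point, the continuous map $\phi\mapsto(Z(t_j))_{j\le5}$ cannot be injective.

### 3.2 A necessary number of observations

Despite Remark 1, no number of observations works for all models.

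**Theorem 2** *For every $J\ge1$ there is a model with $d=J+1$ that satisfies (**A0**), (**A2**) and the conditions of Corollary 1, including (5), and has the following property. Two mutually singular laws $\pi$ and $\tilde\pi$ give, for $\gamma=1$, the same law to $(Z(t_1),\dots,Z(t_J))$ for every choice of the $J$ times.*

Such a model is identifiable from finitely many observations, but not from $J$ observations per subject, even if the times vary between subjects and there is no measurement noise. Theorem 2 is proved in Appendix B.

## 4 Maximum likelihood and Bayesian estimation on the model $\mathcal M_h$

Following Donnet and Samson (2005), let $\mathcal M_h$ be the model in which $Z$ is replaced by its Euler-Maruyama approximation $W$. The grid contains the $t_j$ and has maximal step $h$. Let $p(y;\theta)$ and $q_h(y;\theta)$ be the densities of $Y$ in $\mathcal M$ and $\mathcal M_h$.

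Equip $\mathcal P(\mathcal K)$ with the weak topology. Let $\Theta$ be a closed subset of $\mathcal P(\mathcal K)\times[\gamma_0,\gamma_1]\times[\sigma_0,\sigma_1]$, where $\gamma_0,\sigma_0>0$. It may be a parametric family or the whole set. We observe $I$ independent subjects $Y^1,\dots,Y^I$ from $\mathcal M$ with parameter $\theta^*\in\Theta$.

**Theorem 3** *Let the assumptions of Corollary 1 hold, with (5) satisfied at the true volatility. Let $h=h_I\to0$ at any rate. Almost surely, every sequence of global maximizers of $\prod_{i\le I}q_{h}(Y^i;\theta)$ over $\Theta$ converges to $\theta^*$. For any prior whose support contains $\theta^*$, the posterior computed on $\mathcal M_h$ almost surely converges weakly to the point mass at $\theta^*$.*

*Proof:* Given identifiability, we follow the method of Kiefer and Wolfowitz (1956). For each Brownian path, $Z-\gamma B$ solves an ordinary differential equation with locally Lipschitz right-hand side. By (1) and Gronwall's lemma, $W\to Z$ uniformly in $(\phi,\gamma)$, and $Z$ is continuous in $(\phi,\gamma)$. Hence, for each $y$, $q_h(y;\cdot)$ converges uniformly on $\Theta$ to the continuous positive function $p(y;\cdot)$.

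The densities are uniformly bounded above. Moreover $q_h(y;\theta)\ge c\,e^{-|y|^2/\sigma_0^2}E e^{-|W|^2/\sigma_0^2}$, with $W$ taken at the observation times, and similarly for $p$. For small $h$, both log-densities are therefore bounded in absolute value by $C(1+|y|^2)$, which is integrable by (1).

Apply the strong law to $\sup_{I\ge I_0}\sup_\theta|\log q_{h_I}-\log p|$ and let $I_0\to\infty$. Combined with the uniform strong law for $\log p$, this gives almost surely

$$\sup_{\theta\in\Theta}\Big|\frac1I\sum_{i\le I}\log q_{h_I}(Y^i;\theta)-E_{\theta^*}\log p(Y;\theta)\Big|\longrightarrow0.$$

The limit function is continuous, and $\theta^*$ is its only maximizer by Corollary 1. This proves the first claim. Outside any neighbourhood of $\theta^*$, the likelihood is exponentially smaller than on a small enough neighbourhood of $\theta^*$. The latter has positive prior mass, which proves the second claim. □

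## 5 Pharmacokinetic examples

### 5.1 Saturable elimination

Consider a concentration $X$ with infusion rate $k_0$, linear and Michaelis-Menten elimination, and multiplicative Stratonovich noise:

$$dX=\Big(k_0-K_eX-\frac{V_{\max}X}{K_M+X}\Big)dt+\gamma X\circ dB.$$

Suppose that $Z=\log X$ is measured with Gaussian error. Its drift is

$$F(x,\phi)=k_0e^{-x}-K_e-\frac{V_{\max}}{K_M+e^x}.$$

Let $\phi=(X(0),k_0,K_e,V_{\max},K_M)$ range over a compact subset of $(0,\infty)^5$. Then (**A0**) and (**A2**) hold with $n=2$, and the parametrization is injective. Since $F\to-K_e<0$ at $+\infty$, condition (5) holds.

Any 21 sampling times therefore identify $\gamma$, $\sigma$ and the joint law of the five individual parameters. In the model without infusion, $n=1$ and 13 times suffice. In the model without the saturable term, (**A1**) holds with $D\le2$ and 7 times suffice.

### 5.2 The Theophylline model

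The oral absorption model studied by Donnet and Samson (2005) is

$$dZ(t)=\Big(\frac{Dose\cdot K_aK_e}{Cl}e^{-K_at}-K_eZ(t)\Big)dt+\gamma\,dB(t).\tag{6}$$

We take $Z(0)=0$, a known positive dose, and $\phi=(K_e,K_a,Cl)$ in a compact set $\mathcal K\subset(0,\infty)^3$. When $\gamma=0$, exchanging $K_a$ and $K_e$ leaves the curve unchanged, which is the well-known flip-flop ambiguity. The drift is time-dependent and unbounded, so Theorem 1 does not apply. Its linearity allows a sharp result by another method.

**Theorem 4** *In model (6), with $\gamma>0$, $\sigma\ge0$ and $\pi\in\mathcal P(\mathcal K)$, the law of the noisy observations at any three distinct positive times determines $(\pi,\gamma,\sigma)$. If $\mathcal K$ has an interior point, no fixed pair of times identifies every $\pi$, even when $\gamma$ and $\sigma$ are known.*

Theorem 4 is proved in Appendix C. The proof of Theorem 3 also applies to (6), so its conclusions hold for $J\ge3$.

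## 6 Discussion

For the drifts considered here, a design with $J\ge J_0$ times loses no identifying information to sparse sampling or to measurement noise. The only possible ambiguity is already present in continuous time, and condition (5) decides whether it occurs. The global maximizer and the posterior of the Euler-Maruyama likelihood are then consistent with a fixed number of samples per subject.

The results have limits. The random effects have compact support, which excludes untruncated Gaussian laws. Theorem 1 does not cover time-dependent drifts or drifts unbounded in both directions. The numbers $J_0$ are not claimed to be optimal. Finally, the proof uses the far tails of the law of $Y$ and gives no convergence rate, so accurate nonparametric estimation may require very many subjects.

## A Proof of Theorem 1

The second statement clearly implies the first. We show that the first implies the third, and that the third implies the second. Discarding observations, we may take $J=J_0$.

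### A.1 The two variances

Let $n_\phi$ be the density of $(Z_0(\phi)+\gamma B(t_j))_{j\le J}$. By (3), the factors $\mathcal E$ in (4) are bounded above. By (3) and Jensen's inequality, they are bounded away from zero when all $x_j\ge0$. Thus, uniformly in $\phi$,

$$c\,e^{-A|x_J|}\,n_\phi(x)\,\mathbf 1_{[0,\infty)^J}(x)\le p_\phi(x)\le C\,e^{A|x_J|}\,n_\phi(x).$$

Let $\Gamma=(t_i\wedge t_j)_{i,j}$ and $\lambda\in(0,\infty)^J$. Tilting $n_\phi$ by $e^{s\lambda\cdot x}$ shifts its mean by $s\gamma^2\Gamma\lambda$, a vector with positive entries. Consequently

$$\log Ee^{s\lambda\cdot Y}=\frac{s^2}2\,\lambda^\top(\gamma^2\Gamma+\sigma^2\mathrm{Id})\lambda+O(s),\qquad s\to\infty.$$

The law of $Y$ therefore determines $\gamma^2\Gamma+\sigma^2\mathrm{Id}$. An off-diagonal entry gives $\gamma$, and a diagonal entry then gives $\sigma$.

From now on the two parameters share $\gamma$ and $\sigma$. Dividing $Z$ by $\gamma$, we assume $\gamma=1$. This replaces $V(x)$ by $V(\gamma x)$ and $w(x)$ by $w(\gamma x)$. Put $\mu=\pi-\tilde\pi$. Dividing by the characteristic function of the noise and using continuity, we see that the first statement amounts to

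$$\int p_\phi(x)\,\mu(d\phi)=0\qquad\text{for all }x\in\mathbb R^J.\tag{7}$$

### A.2 Null measures

Put $H_\phi(y)=\psi_\phi(y)/\psi_\phi(Z_0(\phi))$. Call a finite signed measure $\mu$ on $\mathcal K$ *null* if

$$\int f(Z_0(\phi),V_\phi)\,H_\phi(y)\,\mu(d\phi)=0$$

for all $y$ and all bounded Borel functions $f$. By (4), a null measure satisfies (7) for every finite set of times. So if $\pi-\tilde\pi$ is null, the second statement holds.

We disintegrate signed measures by disintegrating their total variation. The function $H_\phi$ solves the linear equation $\frac12H''=V_\phi H$, with value $1$ and slope $F(Z_0,\phi)$ at $Z_0$. Disintegrating over $(Z_0,V)$ shows that $\mu$ is null exactly when almost every conditional measure integrates both $1$ and $F(Z_0,\phi)$ to zero. For $\mu=\pi-\tilde\pi$ this is the third statement.

It remains to prove that (7) implies that $\mu$ is null.

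### A.3 Fast Brownian bridges

**Lemma 1** *Let $g:\mathbb R\to\mathbb R^D$ be continuous, with $|g(x)|\le Ae^{Ax^-}$. For a Brownian bridge $X$ from $x$ to $R$ on $[0,\Delta]$, put*

$$\xi(x,R)=R\int_0^\Delta g(X_s)\,ds-\Delta\int_0^Rg.$$

1. *Each moment of $\xi(x,R)$ is bounded for large $R$, uniformly over all $g$ with the given $A$ and $D$.*
2. *Every sequence $R\to\infty$ has a subsequence along which $\bar g_R=R^{-1}\int_0^Rg$ has a limit $\bar g$ and, for every $x$,*
$$\xi(x,R)\ \Rightarrow\ \Delta\,\ell(x)+\eta,\qquad \ell(x)=x\bar g-\int_0^xg.$$
*The law of $\eta$ does not depend on $x$.*
3. *If $g\to0$ at $+\infty$, this holds without extraction, with $\bar g=0$ and $\eta=0$.*

*Proof:* Put $v=R/\Delta$ and write $X_s=vs+x(1-s/\Delta)+\beta_s$. Here $\beta$ is a standard bridge, with $d\beta_s=dB_s-\zeta_sds$ and $\zeta_s=\beta_s/(\Delta-s)$. The variable $\sup|\beta|$ has Gaussian tails, and $\int_0^\Delta|\zeta|$ has all moments. In this proof, $O(\cdot)$ is meant in every $L^p$, uniformly in $s\le\Delta$.

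For a continuous $f$ with $|f(y)|\le Ae^{Ay^-}$ and for $v\ge A$, define

$$f_v(y)=\int_0^\infty2ve^{-2vu}f(y-u)\,du.$$

Then $|f_v(y)|\le2Ae^{Ay^-}$ and $f_v'=2v(f-f_v)$. In particular $\int_a^bf_v=\int_a^bf-(f_v(b)-f_v(a))/(2v)$. Itô's formula for a primitive of $f_v$ gives

$$v\int_0^sf(X_u)du=\int_x^{X_s}f_v+\frac x\Delta\int_0^sf_v(X_u)du-\int_0^sf_v(X_u)d\beta_u.\tag{8}$$

We have $|X_s-vs|\le|x|+\sup|\beta|$. So the last two terms are $O(1)$, by the Burkholder-Davis-Gundy inequality, and the first is $\int_0^{vs}f+O(1)$. This proves the first claim. It also gives

$$\int_0^sf(X_u)du=\int_0^sf(vu)du+O(1/R),\tag{9}$$

with constants that depend on $f$ only through $A$. Taking $f=g$ and $s=\Delta$ in (8), we obtain

$$\xi(x,R)=-\Delta\int_0^xg+x\int_0^\Delta g_v(X_u)du-\Delta\int_0^\Delta g_v(X_u)d\beta_u+O(1/R).\tag{10}$$

Extract a subsequence along which the bounded functions $u\mapsto g_v(vu)$ and $u\mapsto g_v(vu)g_v(vu)^\top$ converge weak-* in $L^\infty[0,\Delta]$, to $m_1$ and $m_2$. This choice does not involve $x$. Then $\bar g_R\to\bar g=\Delta^{-1}\int m_1$. By (9), the second term of (10) tends to $x\Delta\bar g$.

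Let $M_s=\int_0^sg_v(X_u)dB_u$. Applying (9) to $g_v$ and $g_vg_v^\top$ gives $\langle M,B\rangle_s\to\int_0^sm_1$ and $\langle M\rangle_s\to\int_0^sm_2$ in probability. Continuous martingales whose brackets converge to continuous deterministic limits converge in law to the Gaussian martingale with those brackets (Ethier and Kurtz, 1986, Theorem 7.1.4). Hence $(B,M)$ has a limit law that does not depend on $x$.

The functions $g_v(X_u)-m_1(u)$ are bounded by a random constant independent of $R$, and their integrals over intervals tend to zero in probability. Approximating $\zeta$ in $L^1$ by step functions gives $\int g_v(X_u)\zeta_udu\to\int m_1\zeta$ in probability. This limit is a fixed measurable function of $B$, so the convergence holds jointly with that of $(B,M)$. The third term of (10) therefore has a limit law free of $x$, which proves the second claim.

If $g\to0$ at $+\infty$, then $g_v(vu)\to0$ for each $u>0$. So $m_1=0$ and $m_2=0$, which proves the third claim. □

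### A.4 Linearly parametrized drifts

Fix positive durations $\delta_1,\dots,\delta_{2r+2}$ with sum $\delta$. For $z\in\mathbb R^{2r+1}$, define a *block of order $r$* by

$$\mathcal B^V(x,z,y)=\prod_{j=1}^{2r+2}\mathcal E^V_{\delta_j}(z_{j-1},z_j),\qquad z_0=x,\quad z_{2r+2}=y.$$

We evaluate it at $z(R,u)=(R,u_1,R,u_2,\dots,u_r,R)$, where $u\in\mathbb R^r$.

Let $S\subset\mathcal K$ be a Borel set on which the potentials span, modulo constants, a space of dimension $D\le r$. Choose $g=(g_1,\dots,g_D)$ among these potentials so that $1,g_1,\dots,g_D$ are linearly independent. On $S$, write

$$V_\phi=c_\phi+a_\phi\cdot g.$$

The coefficients $c_\phi$ and $a_\phi$ are bounded, because they are fixed linear combinations of finitely many values of $V_\phi$.

The next lemma recovers polynomials from exponentials with small exponents. That idea is familiar in interpolation theory (de Boor and Ron, 1990).

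**Lemma 2** *Let $\nu$ be a finite signed measure on $S$, and fix $x,y$. If $\int\mathcal B^{V_\phi}(x,z,y)\,\nu(d\phi)=0$ for all $z$, then $\int f(a_\phi)e^{-\delta c_\phi}\nu(d\phi)=0$ for every continuous $f$.*

*Proof:* By symmetry of $\mathcal E$, each factor of the block at $z(R,u)$ involves a bridge ending at $R$. Take these bridges independent, and let $\xi_R(u)$ be the sum of the corresponding vectors from Lemma 1. Put $\nu_R=e^{-\delta(c_\phi+a_\phi\cdot\bar g_R)}\nu$. The hypothesis becomes

$$\int E\exp\big(-a_\phi\cdot\xi_R(u)/R\big)\,\nu_R(d\phi)=0.\tag{11}$$

Along a subsequence, for every $u$, $\xi_R(u)$ converges in law and in all moments to $L(u)+\eta$, where

$$L(u)=\sum_{i=1}^r(\delta_{2i}+\delta_{2i+1})\,\ell(u_i)$$

and the law of $\eta$ is free of $u$. The vectors $\ell'(s)=\bar g-g(s)$, $s\in\mathbb R$, span $\mathbb R^D$ by linear independence. Since $r\ge D$, the map $L$ has rank $D$ somewhere, and its image contains an open set. In particular,

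$$\text{no non-zero polynomial vanishes on }L(\mathbb R^r).\tag{12}$$

Fix an integer $M$ and consider polynomials $P$ of degree at most $M$. The polynomial $EP(\cdot+\eta)$ has the same leading homogeneous part as $P$. By (12) and finite dimensionality, there is a finite set $U\subset\mathbb R^r$ such that $P\mapsto(EP(L(u)+\eta))_{u\in U}$ is injective. The linear maps defined with $\xi_R(u)$ converge to this one. So there is $c>0$ such that, for large $R$ in the subsequence and all such $P$,

$$\max_{u\in U}|EP(\xi_R(u))|\ge c\,\|P\|,\tag{13}$$

where $\|P\|$ is the largest absolute value of a coefficient.

The exponent in (11) equals $\delta R^{-1}\int_0^RV_\phi$ minus the integrals of $V_\phi$ along the bridges. By (3) it is bounded above, uniformly in $R$ and $\phi$. Taylor's formula and the moment bounds then give $EP_R(\xi_R(u))=O(R^{-M-1})$, where

$$P_R(\xi)=\sum_{|\alpha|\le M}\frac{(-1/R)^{|\alpha|}}{\alpha!}\,\xi^\alpha\int a_\phi^\alpha\,\nu_R(d\phi).$$

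By (13), $\int a^\alpha d\nu_R=O(R^{|\alpha|-M-1})$, which tends to zero for $|\alpha|\le M$. Since $M$ is arbitrary, $\int a^\alpha e^{-\delta(c+a\cdot\bar g)}d\nu=0$ for every $\alpha$. The Weierstrass theorem concludes the proof. □

**Lemma 3** *Let $\mu$ be a finite signed measure on $S$. Suppose that for all $x,y,z$,*

$$\int k^{V_\phi}_{t_1}(Z_0(\phi),x)\;\mathcal B^{V_\phi}(x',z,y)\,H_\phi(y)\,\mu(d\phi)=0,$$

*where either $x'=x$ throughout or $x'=0$ throughout. Then $\mu$ is null.*

*Proof:* By Lemma 2, the identity

$$\int f(a_\phi)\,c_\phi^{\,j}\,e^{-\delta c_\phi}\,k^{V_\phi}_{t_1}(Z_0,x)\,H_\phi(y)\,\mu(d\phi)=0$$

holds for $j=0$, for all $x,y$ and all continuous $f$. Applying $\frac12\partial_y^2$ multiplies the integrand by $c_\phi+a_\phi\cdot g(y)$. The second summand can be absorbed into $f$, so the identity follows for all $j$ by induction. By approximation, $f(a)c^je^{-\delta c}$ may be replaced with any bounded Borel function of $V$.

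Disintegrate $\mu$ over $V$, with conditional measures $\mu_V$. Let $\omega=\omega_{V,y}$ be the image of $H_\phi(y)\mu_V(d\phi)$ under $Z_0$. For almost every $V$ we have $\int k^V_{t_1}(s,x)\,\omega(ds)=0$, first for rational $x,y$ and then for all $x,y$ by continuity. Symmetry and the Chapman-Kolmogorov equation give

$$\int\Big(\int k^V_{t/2}(s,x)\,\omega(ds)\Big)^2dx=\iint k_t^V(s,s')\,\omega(ds)\,\omega(ds').$$

So the vanishing extends from $t_1$ to all times $2^{-j}t_1$. For bounded continuous $f$, $\int k_t^V(s,x)f(x)dx$ converges boundedly to $f(s)$ as $t\to0$. Hence $\omega=0$, and integrating over $V$ shows that $\mu$ is null. □

Under (**A1**), take $S=\mathcal K$ and $r=D$. Divide (7) by the Gaussian factors of the last $2D+2$ intervals, which do not depend on $\phi$. The result is the hypothesis of Lemma 3 with $x'=x$. This proves Theorem 1 under (**A1**).

*Proof of Remark 1.* The inequality $r\ge D$ was used only to obtain (12). With $r=1$, (12) still holds if the functions $x,\int_0^xg_1,\dots,\int_0^xg_D$ are algebraically independent.

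For $b_k=e^{-\alpha_kx^2}$, the functions $x,b_1,\dots,b_d$ are algebraically independent, because their monomials have distinct growth rates. By the theorem of Ostrowski (1946), the primitives $\int b_kb_l$, $k\le l$, are algebraically independent over $\mathbb C(x,b_1,\dots,b_d)$ unless a non-trivial combination of them with constant coefficients lies in that field. Liouville's theorem excludes this, since a non-trivial combination of functions $e^{-\beta x^2}$ with distinct $\beta>0$ has no elementary primitive.

The $g_i$ are linearly independent combinations of the $b_k'$ and the $b_kb_l$, so (12) holds with $r=1$, that is, with $J=5$. Finally, the odd part of $V_\phi$ determines $\phi$, so (5) holds. □

### A.5 Rational drifts

Let $N=2n$. Under (**A2**) we can write

$$V_\phi=c_\phi+g_\phi,\qquad g_\phi(x)=\frac{P_\phi(w(x))}{Q_\phi(w(x))},$$

with $P_\phi$ and $Q_\phi$ coprime, $Q_\phi$ monic, and $\deg P_\phi<\deg Q_\phi\le N$. These objects are Borel functions of $V_\phi$. The constants $c_\phi$ and the roots of $Q_\phi$ are uniformly bounded, and $g_\phi\to0$ at $+\infty$.

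Since $J=4N+5$, the intervals after $t_1$ form two blocks $\mathcal B_1$ and $\mathcal B_2$, each of order $N$. Set the coordinate between them to $0$. Then (7) gives

$$\int\mathcal B_1^{V_\phi}(x,z,0)\,\nu(d\phi)=0,\qquad \nu(d\phi)=k^{V_\phi}_{t_1}(Z_0,x)\,\mathcal B_2^{V_\phi}(0,z',y)\,H_\phi(y)\,\mu(d\phi),\tag{14}$$

for all $x,z,z',y$. Let $\delta$ be the total duration of the first block.

We prove the following claim for $0\le q\le N$.

*If a finite signed measure $\mu$ satisfies (7) and is carried by $\{\deg Q_\phi\le q\}$, then its restriction to $\{\deg Q_\phi=q\}$ is null.*

That restriction then satisfies (7) and can be subtracted from $\mu$. Applying the claim for $q=N,N-1,\dots,0$ therefore proves the theorem.

**(a) Products of values of the potential.** By Lemma 1 and Taylor's formula, uniformly in $\phi$,

$$\mathcal E^{V_\phi}_\Delta(u,R)=\exp\Big(-\Delta c_\phi-\frac\Delta R\int_0^Rg_\phi\Big)\Big(1-\frac{E\xi(u,R)}R+O(R^{-2})\Big).$$

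Moreover $E\xi(u,R)\to-\Delta\int_0^ug_\phi$, boundedly in $\phi$.

In (14) take $z=z(R,u)$. Each $u_i$ occurs in exactly two factors, and these contain no other $u_j$. Take the difference between the values $u_i$ and $0$ in each of the first $q$ variables, and set the other variables to $0$. Multiply by $R^q$ and let $R\to\infty$. Dominated convergence gives $\int e^{-\delta c}\prod_{i\le q}\big(\int_0^{u_i}g_\phi\big)d\nu=0$. Differentiating in each $u_i$, we obtain

$$\int e^{-\delta c_\phi}\prod_{i=1}^qg_\phi(u_i)\,\nu(d\phi)=0\qquad\text{for all }u_1,\dots,u_q.\tag{15}$$

**(b) Conditioning on the poles.** Fix distinct points $u_1',\dots,u_q'$, and let $u_1,\dots,u_q$ be larger than all of them. Write $w_i=w(u_i)$ and $w_j'=w(u_j')$. For coprime $P,Q$ with $\deg P<\deg Q$, we have

$$\frac{P(w)Q(w')-P(w')Q(w)}{w-w'}=\sum_{0\le k,l<\deg Q}\beta_{kl}\,w^k(w')^l.$$

The Bézout matrix $(\beta_{kl})$ is invertible, its determinant being the resultant up to a non-zero factor. Factoring out two Vandermonde matrices gives the classical formula for the determinant of Löwner (1934):

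$$\det\Big[\frac{g_\phi(u_i)-g_\phi(u_j')}{w_i-w_j'}\Big]_{i,j\le q}=\rho_\phi\,\frac{\prod_{i<j}(w_j-w_i)}{\prod_iQ_\phi(w_i)}.\tag{16}$$

The factor $\rho_\phi$ is a function of $V_\phi$ that does not depend on the $u_i$. It is zero if $\deg Q_\phi<q$ and non-zero if $\deg Q_\phi=q$. Evaluating (16) at fixed distinct $u_i$ shows that it is bounded. For $q=0$ we put $\rho=1$.

The left side of (16) is a linear combination of products of $q$ values of $g_\phi$, with coefficients free of $\phi$. By (15),

$$\int\rho_\phi e^{-\delta c_\phi}\prod_{i=1}^qQ_\phi(w_i)^{-1}\,\nu(d\phi)=0$$

for all large $w_1,\dots,w_q$. When $\deg Q_\phi=q$, let $\alpha_1,\dots,\alpha_q$ be its roots. The Cauchy identity (Macdonald, 1995, Section I.4) reads

$$\prod_{i=1}^q\frac{w_i^q}{Q_\phi(w_i)}=\prod_{i,k}\frac1{1-\alpha_k/w_i}=\sum_\lambda s_\lambda(\alpha_1,\dots,\alpha_q)\,s_\lambda(w_1^{-1},\dots,w_q^{-1}).$$

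The sum runs over partitions with at most $q$ parts, and it converges uniformly in $\phi$ for large $w_i$. The Schur polynomials $s_\lambda$ form a basis of the symmetric polynomials in $q$ variables. Comparing coefficients therefore gives

$$\int f(Q_\phi)\,\rho_\phi e^{-\delta c_\phi}\,\nu(d\phi)=0\tag{17}$$

for every polynomial $f$ in the coefficients of $Q_\phi$. These coefficients are bounded, so (17) holds for every bounded Borel $f$.

**(c) Conclusion.** Disintegrate $\mu'=\rho e^{-\delta c}\mu$ over $Q_\phi$. By (17) and the definition of $\nu$, almost every conditional measure $\mu'_Q$ satisfies the hypothesis of Lemma 3, with the block $\mathcal B_2$ and $x'=0$. This holds first for rational $x,z',y$, and then for all values by continuity.

On $\{Q_\phi=Q\}$, the potentials lie in the span of $1$ and the functions $w^k/Q(w)$, $k<q$. This space has dimension at most $N$ modulo constants. So $\mu_Q'$ is null by Lemma 3, and hence so is $\mu'$.

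In the definition of a null measure for $\mu'$, use the test functions $f\,e^{\delta c}\rho^{-1}\mathbf 1_{|\rho|>\epsilon}$ and let $\epsilon\to0$. This shows that the restriction of $\mu$ to $\{\rho\ne0\}=\{\deg Q_\phi=q\}$ is null. The claim, and Theorem 1, are proved. □

## B Proof of Theorem 2

**(a) The model.** Let $N=J+1$, $\mathcal K=[1,2]^N$ and $Z_0=0$. With $\mathrm{Wr}$ denoting the Wronskian, put

$$f_k(x)=e^{kx}+(-1)^{k+1}\phi_ke^{-kx},\qquad\tau_m=\mathrm{Wr}(f_1,\dots,f_m),\qquad F=\Big(\log\frac{\tau_{N-1}}{\tau_N}\Big)'.$$

Expanding in Vandermonde determinants gives

$$\tau_m(x)=e^{m(m+1)x/2}\sum_{T\subset\{1,\dots,m\}}C_{m,T}\prod_{k\in T}\phi_ke^{-2kx},\qquad C_{m,T}>0.$$

So $F$ is rational in $e^x$ and bounded with bounded derivative, and (**A0**) and (**A2**) hold. It tends to $\mp N$ at $\pm\infty$, so the diffusions are recurrent.

We use the standard spectral resolution of a reflectionless operator (Crum, 1955; Deift and Trubowitz, 1979). Write $\tau=\tau_N$. The operator $-\frac12\partial^2-(\log\tau)''$ has the eigenvalues $-k^2/2$, $1\le k\le N$, with eigenfunctions $\chi_k=\mathrm{Wr}(f_l:l\ne k)/\tau$. With $\chi(x,s)=\mathrm{Wr}(f_1,\dots,f_N,e^{isx})/\tau$, its heat kernel is

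$$\int_{\mathbb R}\frac{e^{-ts^2/2}\,\chi(x,s)\overline{\chi(y,s)}}{2\pi\prod_k(s^2+k^2)}\,ds+\sum_{k=1}^Ne^{tk^2/2}\,\frac{\chi_k(x)\chi_k(y)}{\|\chi_k\|_2^2}.\tag{18}$$

Since $F=\chi_N'/\chi_N$, the potential for $\gamma=1$ is $V_\phi=N^2/2-(\log\tau)''$. It determines $\tau$, whose leading term at $+\infty$ is fixed. In the sum defining $\tau$, the coefficient of $e^{-2kx}$ is a positive multiple of $\phi_k$ plus a polynomial in $\phi_1,\dots,\phi_{k-1}$. So $F$ determines $\phi$, and all the conditions of Corollary 1 hold.

**(b) A differential equation in the parameter.** The Wronskians above are affine in each $\phi_k$, and the norms in (18) are smooth in $\phi$. By (18), the function $\phi\mapsto\tau(x)\tau(y)k_t^{V_\phi}(x,y)$ belongs to a finite-dimensional space of smooth functions that does not depend on $t,x,y$. By (4), there are finitely many smooth functions $A_i$ such that, for all times and all $x\in\mathbb R^J$, $\phi\mapsto p_\phi(x)$ is a linear combination of the functions

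$$G_{i,x}(\phi)=A_i(\phi)\prod_{j=1}^J\tau(x_j)^{-2}.$$

We look for an operator $\mathcal D=\sum_{|\alpha|\le M}d_\alpha(\phi)\partial_\phi^\alpha$ that annihilates every $G_{i,x}$. This use of a dimension count and of the adjoint operator also appears in Le *et al.* (2026).

For $|\alpha|\le M$, the function $\prod_j\tau(x_j)^{M+2}\,\partial^\alpha_\phi G_{i,x}$ is a Laurent polynomial in $e^{x_1},\dots,e^{x_J}$, of degree $O(M)$ in each variable. Its coefficients are smooth in $\phi$. At each $\phi$, the requirement is thus a system of $O(M^J)$ homogeneous linear equations in $\binom{M+J+1}{J+1}$ unknowns. For large $M$ there are more unknowns than equations. On a small open subset of $\mathcal K$ where the rank is maximal, the system has a smooth non-zero solution $(d_\alpha)$.

Choose a test function $u$ supported in that subset, with $\mathcal D^*u\ne0$, and put $\mu=\mathcal D^*u\,d\phi$. Integration by parts gives $\int p_\phi(x)\,\mu(d\phi)=0$ for all $x$ and all times. Integrating in $x$ shows that $\mu$ has total mass zero. Its normalized positive and negative parts are the required laws. □

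## C Proof of Theorem 4

Write $\kappa(\phi)=K_e$. Given $\phi$, the vector $Y$ is Gaussian with mean $m(\phi)$ and covariance $\Sigma_{\kappa(\phi)}$, where

$$m_j=\frac{Dose\cdot K_aK_e}{Cl}\,e^{-K_et_j}\int_0^{t_j}e^{(K_e-K_a)s}ds,\qquad(\Sigma_\kappa)_{ij}=\gamma^2\int_0^{t_i\wedge t_j}e^{-\kappa(t_i+t_j-2s)}ds+\sigma^2\mathbf 1_{i=j}.$$

For fixed $K_e$, the ratio $m_2/m_1$ is strictly decreasing in $K_a$. Hence $\phi\mapsto(\kappa,m_1,m_2)$ is injective. In steps (a) to (d), $J=3$.

**(a) Monotonicity of the covariance.** For $\lambda\ne0$, put $f(s)=\sum_j\lambda_je^{-\kappa(t_j-s)}\mathbf 1_{s<t_j}$ and $g=-\partial_\kappa f$. The function $g$ is continuous and piecewise smooth, vanishes beyond $t_J$, and satisfies $f=\kappa g-\partial_sg$. Therefore

$$\partial_\kappa\,\lambda^\top\Sigma_\kappa\lambda=-2\gamma^2\int_0^\infty fg=-\gamma^2\Big(2\kappa\int_0^\infty g^2+g(0)^2\Big)<0.$$

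So $\partial_\kappa\Sigma_\kappa$ is negative definite.

**(b) The two variances.** Let $\kappa_0$ be the smallest value of $\kappa$ on the support of $\pi$. By (a), $s^{-2}\log Ee^{s\lambda\cdot Y}\to\frac12\lambda^\top\Sigma_{\kappa_0}\lambda$, so $\Sigma_{\kappa_0}$ is identified. The ratio of its entries $(1,3)$ and $(1,2)$ is $e^{-\kappa_0(t_3-t_2)}$. This gives $\kappa_0$, then $\gamma$, then $\sigma$.

**(c) A heat potential with compact support.** Let $\mu=\pi-\tilde\pi$ be the difference of two laws giving the same distribution to $Y$. We adapt to three dimensions the heat potential that Nguyen and Nguyen (2026) use for univariate mixtures. For $k>0$, let $u_k\in L^1(\mathbb R^3)$ be the density of

$$\int_{\kappa(\phi)<k}\mathcal N\big(m(\phi),\Sigma_{\kappa(\phi)}-\Sigma_k\big)\,\mu(d\phi).$$

Its Fourier transform is the entire function

$$\hat u_k(\xi)=\int_{\kappa(\phi)<k}\exp\Big(i\xi\cdot m-\tfrac12\xi^\top(\Sigma_{\kappa(\phi)}-\Sigma_k)\xi\Big)\mu(d\phi).$$

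The same integral over all of $\mathcal K$ vanishes. So $\hat u_k$ also equals minus the integral over $\{\kappa(\phi)\ge k\}$.

Take $\xi=z\lambda$, with $\lambda$ a real unit vector and $z\in\mathbb C$. Use the first expression when $\mathrm{Re}\,z^2\ge0$ and the second otherwise. By (a), $|\hat u_k(z\lambda)|\le2e^{C|z|}$. Cauchy's estimates bound the homogeneous term of degree $j\ge1$ of $\hat u_k$ by $2(eC/j)^j$ on the real unit sphere. By polarization, the same bound holds on the complex unit sphere with a larger $C$. Thus $\hat u_k$ has exponential type and is bounded on $\mathbb R^3$. By the Paley-Wiener-Schwartz theorem, $u_k$ has compact support.

**(d) Unique continuation.** Let $S_k=\{m(\phi):\phi\in\mathcal K,\ \kappa(\phi)=k\}$, and take $x_0\notin S_k$. For any $\epsilon>0$, the points with $\kappa(\phi)\le k-\epsilon$ contribute an entire function to $u_k$. For small $\epsilon$, compactness shows that the remaining means $m(\phi)$ stay away from $x_0$. By (a), their covariance matrices are comparable to $s\,\mathrm{Id}$, where $s=k-\kappa(\phi)$. Their Gaussian densities are therefore bounded by $Cs^{-3/2}e^{-c/s}$ on a complex neighbourhood of $x_0$. Hence $u_k$ is real-analytic outside $S_k$.

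The compact set $S_k$ meets each line parallel to the third axis at most once. So it has measure zero and a connected complement. Since $u_k$ has compact support, $u_k=0$ almost everywhere.

It follows that $\int_{\kappa(\phi)<k}\exp(i\xi\cdot m-\frac12\xi^\top\Sigma_{\kappa(\phi)}\xi)\,d\mu=0$ for all $k$ and all real $\xi$. For fixed $\xi$, this says that a complex measure in the variable $\kappa$ vanishes. Thus $\int f(\kappa)e^{i\xi\cdot m}d\mu=0$ for every continuous $f$. The image of $\mu$ under the injective map $(\kappa,m)$ is zero, and $\pi=\tilde\pi$.

**(e) Two observations.** For $J=2$, invariance of domain shows that $(\kappa,m_1,m_2)$ maps the interior of $\mathcal K$ homeomorphically onto an open subset of $\mathbb R^3$. The density of $\mathcal N(m,\Sigma_\kappa)$ is annihilated by

$$\mathcal D=\partial_\kappa-\tfrac12\,\mathrm{tr}\big((\partial_\kappa\Sigma_\kappa)\nabla_m^2\big).$$

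Take a test function $u$ on that open set with $\mathcal D^*u\ne0$. As in Appendix B, the normalized positive and negative parts of $\mathcal D^*u$ define two distinct laws on $\mathcal K$ that give the same distribution to $Y$. □
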